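# When does overlap pay? A sharp threshold for support network learning without candidate lists

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential support network learning, each of $M$ entities looks for the partners that help it most, and one joint trial gives separate feedback to several participants. With short candidate lists, known error exponents grow linearly in the number $r$ of participants served by a trial. We determine whether such a gain survives when the lists are removed and each entity has its own unknown submodular utility.

The gain is all or nothing. Giving every entity a nontrivial fraction $\alpha$ of its optimum takes $\Theta(M^3/r)$ noisy trials up to a critical value of $\alpha$. Above that value it takes $\Omega(M^3)$ trials for every $r$, although $O(M^3)$ trials without any sharing reach the classical ratios $1/2$ and $1-1/e$. The critical value equals the best ratio that a non-adaptive algorithm attains for one function with an exact value oracle. For monotone utilities, when an entity may keep a fraction $\rho$ of its possible partners, we show that it is $(3/2+o(1))\rho^{1/3}$ as $\rho\to0$.

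## 1 Introduction

*Multi-bandit* pure exploration asks a forecaster to solve several selection problems with one budget (Gabillon et al., 2011). Antos, Millinghoffer and Antal (2025) observed that these problems are often coupled through their trials. Training a model jointly on a coalition of tasks or clients tells every member how much it gains from the others. They call the resulting problem *sequential support network learning* (SSNL) and model it by *semi-overlapping multi-bandits* (SOMMABs). The exponent in their error bound grows linearly with the order $r$ of the overlap.

**From candidate lists to open-ended search.** Their guarantee is useful when every entity starts with a short list of candidate donor sets, and they leave the removal of these lists open. Without lists, some structure is needed to avoid an exponential search. We assume diminishing returns, that is, submodular utilities. This allows redundant donors and, when utilities are not monotone, negative transfer.

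**A conflict between sharing and adaptivity.** Submodular functions are usually maximized adaptively, by testing coalitions near the current solution. Different entities have different current solutions, so they want different trials. A random design serves all entities at once, but follows none of them. Many compromises are conceivable, such as grouping entities or tilting each coalition slightly towards the needs of many members. This leads to our question:

*When entities search over all coalitions, how much of the budget can shared trials save?*

In this paper we show that no compromise changes the order of the cost. First, we give a non-adaptive design that gains the full factor $r$ up to a critical approximation ratio. Second, we prove that beyond this ratio every forecaster, however adaptive, needs $\Omega(M^3)$ trials. Third, we identify the critical ratio and compute its asymptotics for sparse support networks.

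Organization of the paper: Section 2 reviews related work, Section 3 defines the problem, and Section 4 describes the algorithm. Section 5 states the bounds and proves the main theorem. Sections 6–8 give applications, conclusions and open problems. The remaining proofs are in the appendices.

## 2 Related work

**Multi-bandits and overlap.** Gabillon et al. (2011) study disjoint bandits, Scarlett et al. (2019) bandits with common arms, and Antos et al. (2025) arms that are pulled together but have different rewards. The complexities in these works are sums over arms, so they are exponentially large when all coalitions are candidates.

**Maximizing one submodular function.** Without constraints, a random set has ratio $1/4$, and a constant ratio above $1/2$ needs exponentially many queries (Feige et al., 2011). Double greedy attains $1/2$ (Buchbinder et al., 2015), and comes within $\varepsilon$ of it in a constant number of rounds (Chen et al., 2019). Continuous greedy attains $1-1/e$ for monotone functions under a cardinality constraint (Calinescu et al., 2011). Our Lemma 8 is a noisy version of these methods. Bandit feedback for one function is studied, for example, by Nie et al. (2022).

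**Non-adaptive algorithms.** Feige et al. (2011) gave a non-adaptive $1/3$-approximation. Much tighter bounds appear in a recent preprint (arXiv:2612.43047), and we quote them in Proposition 2. Under a cardinality constraint, Balkanski et al. (2017) proved nearly tight bounds in terms of the size of the ground set. The example in Appendix B uses their pattern of good, bad and masking elements.

**Techniques.** Derivatives of the multilinear extension along the diagonal go back to Owen (1972). Grouping elements by these derivatives generalizes the grouping of vertices by bias in oblivious algorithms for directed cuts (Feige and Jozeph, 2015; Hwang et al., 2024). Our use of disjoint unions is also in the spirit of that work. Step 2 of our proof builds on Assouad's method, and Step 3 adapts the smoothing of Vondrák (2013).

Step 3 concerns a single function and may overlap with recent work on non-adaptivity. To our knowledge, the results on shared trials and the constant in Theorem 4 are new.

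## 3 Open-Ended Problem Setup

There are $M$ entities, each with $d=M-1$ possible donors. Entity $m$ has an unknown submodular utility $f_m:2^{[M]\setminus\{m\}}\to[0,1]$. No relation between different utilities is assumed. A donor set is *feasible* if it has at most $\rho d$ elements, and $\mathrm{OPT}(f)$ is the largest value of $f$ on a feasible set. We consider two settings.

| Setting | Utilities | Cap | $\alpha_0$ | $\alpha_1$ |
|---|---|---|---|---|
| (A) | submodular | $\rho=1$ | $1/4$ | $1/2$ |
| (B) | monotone submodular | fixed $\rho\in(0,1)$ | $\rho$ | $1-1/e$ |

Here $\alpha_0$ is the asymptotic ratio of a random set, and $\alpha_1$ is that of the greedy methods above.

In a *trial*, the forecaster picks a coalition $S\subseteq[M]$ of any size and a set $R\subseteq S$ of at most $r$ recipients. Each $m\in R$ yields a reward in $[0,1]$ whose mean, given the past, is $f_m(S\setminus\{m\})$. Rewards within a trial may be dependent. Thus $r=1$ means no overlap, and $r=M$ means that every participant gets feedback.

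After $n$ adaptively chosen trials, the forecaster outputs feasible donor sets $J_1,\dots,J_M$. Let $n_{\alpha,\varepsilon}(M,r)$ be the least $n$ for which some randomized forecaster guarantees, on every instance,
$$
\mathbb E f_m(J_m)\ge\alpha\,\mathrm{OPT}(f_m)-\varepsilon\qquad\text{for all }m. \tag{1}
$$

We compare this with a problem about one function. A *non-adaptive value-oracle algorithm* chooses polynomially many sets in advance, reads their exact values, and outputs a feasible set $J$, which need not have been queried. It may be randomized, and its computation is unrestricted. Let $\alpha_{\rm NA}$ be the supremum of the $\alpha$ for which such an algorithm has $\mathbb Ef(J)\ge\alpha\,\mathrm{OPT}(f)$ for all large $d$ and all nonnegative submodular $f$, monotone in setting (B).

**Continuous functions.** A $C^2$ function $F:[0,1]^k\to[0,\infty)$ is *admissible* if all its second partial derivatives are nonpositive and, in setting (B), its first partial derivatives are nonnegative. The *multilinear extension* of a utility $f$ is $F(x)=\mathbb Ef(S)$, where $S$ contains each $j$ independently with probability $x_j$. It is admissible.

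The gradient of an admissible function is coordinatewise nonincreasing, and the function is concave along nonnegative directions. We use two consequences:
$$
F(sx+u\mathbf 1)\ge sF(x)\qquad(s,u\ge0,\ s+u\le1), \tag{2}
$$
$$
\|\nabla F(x)\|_1\le2/\eta\qquad(F\le1,\ x\in[\eta,1-\eta]^k). \tag{3}
$$
For (2), apply concavity on the segment from $0$ to $x$, and then on the segment from $sx/(1-u)$ to $\mathbf 1$. For (3), lowering by $\eta$ all coordinates with positive derivative decreases $F$ by at least $\eta$ times the sum of those derivatives. Negative derivatives are treated symmetrically.

**Definition 1.** A *template* consists of an admissible $F$ on $[0,1]^k$, positive weights $p_1,\dots,p_k$ with sum $1$, and a partition of $[k]$ into *classes*, such that
$$
\partial_aF(t\mathbf 1)/p_a=\partial_bF(t\mathbf 1)/p_b\qquad\text{for all $t\in[0,1]$ and all $a,b$ in the same class.} \tag{4}
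$$
A point $x$ is *feasible* if $\langle p,x\rangle\le\rho$. Let $V^*$ be the maximum of $F$ over feasible points, and $V$ its maximum over feasible points that are constant on each class. The *template constant* $\alpha^*$ is the largest number such that $V\ge\alpha^*V^*$ for all templates.

We write $p_c$ for the total weight of class $c$. The point $\bar x$ is obtained from $x$ by replacing each coordinate with the $p$-weighted average over its class. Condition (4) says that donors in one class have the same marginal effect on a random coalition of any density.

## 4 The Diagonal Design Algorithm

One batch of trials can estimate the gradients of $r$ entities at once. Fix $x\in[\eta,1-\eta]^M$ and a group of at most $r$ entities. Put each $j$ into $S$ independently with probability $x_j$, and let the recipients be the group members that lie in $S$. For a member $m$ with reward $X_m$, and for $j\ne m$, set
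$$
Z_{mj}=\frac{\mathbb 1\{m\in S\}\,X_m\,(\mathbb 1\{j\in S\}-x_j)}{x_m\,x_j(1-x_j)}.
$$
If $F_m$ is the multilinear extension of $f_m$, then $\mathbb EZ_{mj}=\partial_jF_m(x)$ and $\mathbb EZ_{mj}^2\le2/\eta^2$. Averaging over $N$ trials gives an estimate with
$$
\mathbb E\|\widehat\nabla F_m(x)-\nabla F_m(x)\|_1\le\frac{\sqrt2\,M}{\eta\sqrt N}. \tag{5}
$$

Fix $\eta\le1/10$. Let $L=\lceil\eta^{-3}\rceil$, and let $\eta=t_0<\dots<t_L=1-\eta$ be equally spaced. For a utility $f$ with extension $F$, the *profile* of donor $j$ is
$$G_j(f)=\big(\partial_jF(t_l\mathbf 1)\big)_{l=0}^L.$$

> **Parameters:** target ratio $\alpha$, accuracy $\eta$, and $N=\lceil2(L+1)^2M^2\eta^{-12}\rceil$.
>
> **Explore:** Split the entities into $\lceil M/r\rceil$ groups of size at most $r$. For each group and each $l$, run $N$ trials at $x=t_l\mathbf 1$.
>
> **For each entity $m$:**
> 1. Form the estimated profiles $\widehat G_j$ by averaging the $Z_{mj}$.
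> 2. Let $\mathcal C$ be the set of utilities $f$ with $\sum_j\|G_j(f)-\widehat G_j\|_\infty\le\eta^4$.
> 3. Find a distribution $Q$ on feasible sets that maximizes $\inf_{f\in\mathcal C}\{\mathbb E_{J\sim Q}f(J)-\alpha\,\mathrm{OPT}(f)\}$.
> 4. Return $J_m\sim Q$, or $\emptyset$ if $\mathcal C$ is empty.

*Figure 1: The Diagonal Design algorithm.*

All trials are chosen before any reward is seen. Their number is $O(\eta^{-21}M^3/r)$. We have not optimized the power of $\eta$, and we do not claim that $Q$ can be computed efficiently.

## 5 Sample complexity bounds

We first record what is known about $\alpha_{\rm NA}$. Our proofs do not use it.

**Proposition 2** (arXiv:2612.43047, Theorems 1.1 and 1.2). *In setting (A), $\sqrt2-1\le\alpha_{\rm NA}\le0.4955$.*

That preprint also announces the exact value $2(\sqrt{39}-6)\approx0.489995$, with a machine-checked proof whose exposition is deferred. Our main result shows that this non-adaptive quantity governs adaptive learning with shared trials.

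**Theorem 3.** *In each setting, $\alpha^*=\alpha_{\rm NA}$. Fix $\alpha\in(\alpha_0,1]$ and a sufficiently small $\varepsilon>0$. Then the following hold as $M\to\infty$, uniformly in $1\le r\le M$.*

*(a) If $\alpha\le\alpha_{\rm NA}$, then*
$$n_{\alpha,\varepsilon}(M,r)=\Theta(M^3/r),$$
*and Diagonal Design attains this order.*

*(b) If $\alpha>\alpha_{\rm NA}$, then $n_{\alpha,\varepsilon}(M,r)=\Omega(M^3)$. If also $\alpha\le\alpha_1$, then*
$$n_{\alpha,\varepsilon}(M,r)=\Theta(M^3).$$

*The lower bounds hold with independent Bernoulli rewards, even if (1) is required only on average over the entities.*

**Theorem 4.** *In setting (B), $\alpha_{\rm NA}=(3/2+o(1))\,\rho^{1/3}$ as $\rho\to0$.*

Theorem 4 is proved in Appendix B.

**Remark 5** (Why nothing lies in between). Donors in one class of a template can be told apart only by coalitions that lie away from the diagonal. Each entity has its own hidden labelling of the donors, and hence its own distance from the diagonal. We show that these squared distances sum to $O(1)$ over all entities, simultaneously for every coalition. The useful information in a trial is therefore divided among its recipients, however the trial was chosen.

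**Example 6** (A template below $1/2$). This example follows the pattern of Hwang et al. (2024). Let $F(x)=\sum_{a,b} w_{ab}x_a(1-x_b)$, with nonzero weights
$$w_{12}=8,\quad w_{21}=7,\quad w_{23}=9,\quad w_{32}=6,\quad w_{34}=8,\quad w_{43}=7.$$
Take $p=(1,2,2,1)/6$ and classes $\{1,2\},\{3,4\}$. The diagonal derivatives are $8-15t$, $16-30t$, $14-30t$ and $7-15t$, so (4) holds. We have $F(0,1,0,1)=23$, whereas
$$F(x,x,y,y)=24x+21y-15(x^2+xy+y^2)\le57/5.$$
Hence $\alpha^*\le57/115<1/2$ in setting (A).

**Proof of Theorem 3.** We prove (a) and (b) with $\alpha^*$ in place of $\alpha_{\rm NA}$, and identify the two numbers in Step 3. Constants $C$ do not depend on $M$, $r$ or $n$.

We use one rounding rule throughout. Let $y\in[0,1]^d$ have average coordinate at most $\rho+3\eta$, and put $\sigma=\rho/(\rho+4\eta)$. Draw $J$ with independent inclusion probabilities $\sigma y_j$, and replace it by $\emptyset$ if it is infeasible. The expected size before replacement is at most $(\rho-\sigma\eta)d$. So (2) and Chebyshev's inequality give, for large $d$ and every utility $f$,
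$$
\mathbb Ef(J)\ge\sigma F(y)-\frac1{4\sigma^2\eta^2d}\ge F(y)-\frac{5\eta}\rho. \tag{6}
$$

**Step 1. The upper bound for $\alpha\le\alpha^*$.** Utilities with nearly equal profiles can be merged into one template. This yields the following lemma, proved in Appendix A.

**Lemma 7.** *Let $f_1,\dots,f_q\in\mathcal C$ have extensions $F_1,\dots,F_q$, and let $\pi$ be a probability vector. Some $y\in[0,1]^d$ with average coordinate at most $\rho+3\eta$ satisfies*
$$\sum_i\pi_iF_i(y)\ge\alpha^*\sum_i\pi_i\mathrm{OPT}(f_i)-41\eta.$$

By Lemma 7, (6) and the minimax theorem, every finite subset of $\mathcal C$ has a distribution $Q$ such that
$$\mathbb E_Qf(J)-\alpha\,\mathrm{OPT}(f)\ge-41\eta-5\eta/\rho$$
for all $f$ in that subset. The distributions $Q$ form a compact set, so a single $Q$ works for all of $\mathcal C$.

By (5), $\mathbb E\sum_j\|G_j(f_m)-\widehat G_j\|_\infty\le\eta^5$. Markov's inequality gives $\mathbb P(f_m\notin\mathcal C)\le\eta$. Therefore Diagonal Design satisfies (1) with $\eta=\varepsilon\rho/47$, and it uses $O(M^3/r)$ trials.

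**Step 2. The lower bounds.** Take an admissible $F\le1$, weights $p$ and classes with $V<\alpha V^*$, and set $\beta=(\alpha V^*-V)/8$. We prove that every $\varepsilon\le\beta$ requires $\Omega(M^3/r)$ trials, and $\Omega(M^3)$ trials if (4) holds.

This gives both claims. For $\alpha>\alpha^*$, use a rescaled template. For $\alpha>\alpha_0$, use a single class, with $F=x_1(1-x_2)$ and $p=(1/2,1/2)$ in setting (A), or with $F=x_1$ and $p=(\rho,1-\rho)$ in setting (B).

*The instances.* For all $m\ne j$, draw independent labels $\ell_{mj}\in[k]$ with law $p$. Define
$$
x^m(S)_a=\frac{|\{j\in S\setminus\{m\}:\ell_{mj}=a\}|}{(1+\beta)p_ad},\qquad f_m(S)=\beta+\tfrac12F\big(x^m(S)\wedge\mathbf 1\big).
$$
Rewards are independent Bernoulli variables with these means. Let $P_\ell$ be the law of the forecaster's history and output under the labelling $\ell$.

Call $\ell$ *balanced* if, for all $m$ and $a$, the number of $j$ with $\ell_{mj}=a$ lies in $[(1-\beta)p_ad,\ (1+\beta)p_ad-1]$. By Hoeffding's inequality this fails with probability $e^{-\Omega(M)}$. For balanced $\ell$ no truncation occurs. Since $\nabla F$ is nonincreasing, $f_m$ is then submodular, and it is monotone in setting (B).

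Let $o$ attain $V^*$. For balanced $\ell$, taking $\lfloor(1-\beta)o_ap_ad\rfloor$ donors of each label $a$ gives a feasible set. By (2),
$$
\max_{J\text{ feasible}}F(x^m(J))\ge(1-2\beta)V^*-O(1/M). \tag{7}
$$

*The information in a trial.* Let $\Delta_m(\ell,S)$ be the largest absolute change in $f_m(S)$ caused by replacing one label $\ell_{mj}$ with another label of the same class. Put
$$\Gamma(\ell)=\max_{(S,R)}\sum_{m\in R}\Delta_m(\ell,S)^2,$$
where the maximum is over all trials. Since $F$ is Lipschitz, $\Delta_m\le C/M$. Thus we always have
$$\Gamma(\ell)\le Cr/M^2. \tag{8}$$

Now assume (4) and let $\ell$ be balanced. Changing a label from $a$ to $b$ either leaves $x^m(S)$ fixed or moves it, within the cube, by
$$v=\frac{\mathbf e_b/p_b-\mathbf e_a/p_a}{(1+\beta)d}.$$
By (4), $\langle\nabla F(t\mathbf 1),v\rangle=0$ for all $t$. Put $t_m=\langle p,x^m(S)\rangle$. The mean value theorem and the Lipschitz continuity of $\nabla F$ give
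$$
\Delta_m(\ell,S)\le\frac CM\Big(\|x^m(S)-t_m\mathbf 1\|_2+\frac1M\Big).
$$

Let $W_a$ be the $M\times M$ matrix with zero diagonal and other entries $\mathbb 1\{\ell_{mj}=a\}/p_a-1$. Then
$$x^m(S)_a-t_m=\frac{(W_a\mathbf 1_S)_m}{(1+\beta)d}.$$
Consequently, for every $S$,
$$
\sum_m\|x^m(S)-t_m\mathbf 1\|_2^2\le\frac M{d^2}\sum_a\|W_a\|_{\rm op}^2.
$$
An $M\times M$ matrix with independent, centred, uniformly bounded entries has expected squared operator norm $O(M)$ (Vershynin, 2018, Theorem 4.4.5). Using (8) for unbalanced labellings, we conclude that under (4),
$$\mathbb E\,\Gamma(\ell)\le C/M^2. \tag{9}$$

*Single labels stay hidden.* Let $\ell^{mj}$ be $\ell$ with $\ell_{mj}$ redrawn from $p$ conditioned on its class. Let $\tau$ be the average of $\mathbb E\,\mathrm{TV}(P_\ell,P_{\ell^{mj}})$ over the $Md$ pairs $(m,j)$.

All means lie in $[\beta,3/4]$, where the Bernoulli divergence is at most $4/\beta$ times the squared difference of the means. If $(S_i,R_i)$ is the $i$th trial, the chain rule gives
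$$
\mathrm{KL}(P_\ell\,\|\,P_{\ell^{mj}})\le\frac4\beta\,\mathbb E_\ell\sum_{i=1}^n\mathbb 1\{m\in R_i\}\,\Delta_m(\ell,S_i)^2.
$$
The sum of the right-hand sides over $(m,j)$ is at most $4dn\Gamma(\ell)/\beta$. The inequalities of Pinsker and Jensen now yield
$$\tau^2\le Cn\,\mathbb E\,\Gamma(\ell)/M. \tag{10}$$

*The outputs are nearly constant on classes.* Fix $m$ and a label $a$ in class $c$. Put
$$\xi_j=\mathbb 1\{\ell_{mj}=a\}/p_a-\mathbb 1\{\ell_{mj}\in c\}/p_c.$$
For $z^m=x^m(J_m)$ we have
$$z^m_a-\bar z^m_a=\frac1{(1+\beta)d}\sum_{j\in J_m}\xi_j.$$
Note that $\mathbb E[\xi_j\mid\ell^{mj}]=0$, while $\xi_{j'}$ is a function of $\ell^{mj}$ for $j'\ne j$. For such $j'$,
$$
\begin{aligned}
\mathbb E\big[\xi_j\xi_{j'}\mathbb 1\{j,j'\in J_m\}\big]
&=\mathbb E\big[\xi_j\xi_{j'}\big(P_\ell(j,j'\in J_m)-P_{\ell^{mj}}(j,j'\in J_m)\big)\big]\\
&\le C\,\mathbb E\,\mathrm{TV}(P_\ell,P_{\ell^{mj}}).
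\end{aligned}
$$
Expanding the square and summing over $a$ and $m$ gives
$$
\frac1M\sum_m\mathbb E\|z^m-\bar z^m\|_2^2\le C(\tau+1/M). \tag{11}
$$

For balanced $\ell$, the point $\bar z^m$ is feasible and constant on classes. Hence
$$f_m(J_m)\le\beta+V/2+C\|z^m-\bar z^m\|_2.$$
By (7), $\alpha\,\mathrm{OPT}(f_m)\ge\alpha V^*/2-\beta-o(1)$. Conditionally on balance, we obtain
$$
\frac1M\sum_m\mathbb E\big[\alpha\,\mathrm{OPT}(f_m)-f_m(J_m)\big]\ge2\beta-C\sqrt\tau-o(1).
$$
If the forecaster has average error at most $\varepsilon\le\beta$ on every instance, then $\tau$ is bounded away from zero. By (10), $n=\Omega(M/\mathbb E\,\Gamma)$. The two lower bounds follow from (8) and (9).

**Step 3. The identity $\alpha^*=\alpha_{\rm NA}$.**

*First, $\alpha_{\rm NA}\ge\alpha^*$.* Run for one entity, Diagonal Design is a non-adaptive algorithm with $O(d^2)$ queries. Only the scale of $f$ must be supplied, and we may assume $\max f>0$.

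A uniformly random set has expected value at least $\frac14\max f$ (Feige et al., 2011). Query $d$ such sets as well, and let $\hat f$ be the largest answer. With probability $1-o(1)$, we have $\frac18\max f\le\hat f\le\max f$. Then $f/(8\hat f)$ takes values in $[0,1]$.

Its optimum is at least $\rho/16$. Indeed, $f$ is subadditive, and for large $d$ every set splits into at most $2/\rho$ feasible sets. Step 1 therefore gives the ratio $\alpha^*-16\varepsilon/\rho-o(1)$ for every $\varepsilon>0$.

*Second, $\alpha_{\rm NA}\le\alpha^*$.* Fix a template, and put
$$D(x)=F(x)-F(\bar x),\qquad q(x)=\|x-\langle p,x\rangle\mathbf 1\|_2^2.$$
By (4), both $D$ and $\nabla D$ vanish on the diagonal. Hence $|D|\le Cq$ and $\|\nabla D\|\le C\sqrt q$.

Take a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $\Lambda\ge1$, let $\chi=\varphi(\Lambda^{-1}\ln q)$, with $\chi=0$ on the diagonal. Its first derivatives are $O(1/(\Lambda\sqrt q))$ and its second derivatives are $O(1/(\Lambda q))$.

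The first and second derivatives of $F(\bar x)+\chi D$ therefore differ by $O(1/\Lambda)$ from convex combinations of those of the admissible functions $F(x)$ and $F(\bar x)$. So, for a large $C'$ independent of $\Lambda$, the function
$$
F_\Lambda(x)=F(\bar x)+\chi(x)D(x)+\frac{C'}\Lambda\big(1-e^{-\langle p,x\rangle}\big)
$$
is admissible. It converges uniformly to $F$ as $\Lambda\to\infty$. On the region $q\le e^{-2\Lambda}$, it depends only on $\bar x$.

Fix $\Lambda$ and a small $\beta>0$. Draw the labels of one entity as in Step 2, and let $f(S)=F_\Lambda(x(S))$ when they are balanced. For fixed $S$, Hoeffding's inequality gives $q(x(S))\le e^{-2\Lambda}$ with probability $1-e^{-\Omega(d)}$.

Thus, with probability $1-o(1)$, all answers to a non-adaptive algorithm agree with values that depend only on the classes of the labels. The output $J$ computed from those values is independent of the labels given their classes. Hence $x(J)-\overline{x(J)}\to0$ in probability, and
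$$\mathbb Ef(J)\le V+\|F_\Lambda-F\|_\infty+o(1).$$
Compare this with (7), and let $d\to\infty$, then $\Lambda\to\infty$ and $\beta\to0$. We get $\alpha_{\rm NA}V^*\le V$ for every template.

**Step 4. The upper bound in (b).** The next lemma is proved in Appendix A.

**Lemma 8.** *For every $\varepsilon>0$, one entity can reach expected utility $\alpha_1\mathrm{OPT}-\varepsilon$ using $O(M^2)$ trials in which it is the only recipient.*

Serving the entities one after another takes $O(M^3)$ trials for every $r$. ∎

## 6 Applications to support network learning

In multi-task learning, federated learning and multi-agent systems, a joint run can usually be scored for every participant. This is the case $r=M$.

**Corollary 9.** *Let $r=M$, and let $\varepsilon$ be sufficiently small in terms of $\alpha$ and $\rho$.*

1. *In setting (A), learning the network takes $\Theta(M^2)$ trials for $1/4<\alpha\le\alpha_{\rm NA}$, and $\Theta(M^3)$ trials for $\alpha_{\rm NA}<\alpha\le1/2$.*
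2. *In setting (B), fix any $\alpha\in(0,1-1/e]$. For every sufficiently small $\rho$, learning the network takes $\Theta(M^3)$ trials, the same order as without overlap.*

Both statements follow from Theorems 3 and 4.

The first describes task selection with negative transfer and no limit on the number of auxiliary tasks. A common random design serves all tasks within a constant factor of the cost of serving one. With the announced value of $\alpha_{\rm NA}$, raising the guarantee from $0.489$ to $0.490$ multiplies the worst-case cost by order $M$.

The second describes federations in which a client may keep only a small fraction of the others as partners. Any fixed guarantee then costs as much, up to a constant, as a separate search for each client.

## 7 Discussion and Conclusion

With candidate lists, the forecaster only has to estimate the values of given coalitions, and each trial can serve all its members. Without lists, it must also decide where to look, and different entities need different coalitions. For submodular utilities, Theorem 3 locates the boundary exactly: shared trials save a factor $r$ on every nontrivial guarantee available without adaptivity, and only a constant factor on stronger guarantees up to $\alpha_1$.

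These are worst-case statements at fixed accuracy. The hard instances give different entities independent hidden structure, so related utilities may allow more sharing.

## 8 Future Work

- **Computation.** Can the ratio $\alpha_{\rm NA}$ be reached with $O(M^3/r)$ trials and a practical decision rule?
- **The critical window.** How does the constant in the $\Omega(M^3)$ bound behave as $\alpha$ decreases to $\alpha_{\rm NA}$?
- **Small coalitions.** What is the threshold if the cap applies to the trials as well as to the outputs?
- **Related entities.** Which assumptions linking the utilities restore a gain above the threshold?

## Appendix A. Proofs of Lemmata in Theorem 3

**Proof of Lemma 7.** We may assume that all $\pi_i>0$. Write $g_{ij}(t)=\partial_jF_i(t\mathbf 1)$. Since gradients are nonincreasing, $\|G_j(f_i)\|_\infty$ bounds $|\partial_jF_i|$ on $[\eta,1-\eta]^d$. Applying (3) at the two ends of the grid gives $\sum_j\|G_j(f_i)\|_\infty\le4/\eta$. Thus the numbers
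$$z_j=1/d+\eta\|\widehat G_j\|_\infty$$
have sum at most $6$.

*Good and bad pairs.* Call $(i,j)$ *good* if $\|G_j(f_i)-\widehat G_j\|_\infty\le\eta^2z_j$, and *bad* otherwise. Since $f_i\in\mathcal C$, the sum of $z_j$ over the $j$ that are bad for $i$ is at most $\eta^2$. For each $i$, therefore,
$$
|\{j:(i,j)\text{ bad}\}|\le\eta^2d,\qquad\sum_{j:(i,j)\text{ bad}}\|G_j(f_i)\|_\infty\le\eta+\eta^4\le2\eta. \tag{12}
$$

For each $j$ that occurs in a good pair, let $\gamma_j^+$ and $\gamma_j^-$ be the pointwise maximum and minimum of $g_{ij}$ over good pairs $(i,j)$. On $[\eta,1-\eta]$, these functions are continuous, nonincreasing and at most $2z_j/\eta$ in absolute value.

Their difference $e_j=\gamma_j^+-\gamma_j^-$ is at most $2\eta^2z_j$ at grid points. On $[t_l,t_{l+1}]$ it is at most $2\eta^2z_j+\gamma_j^-(t_l)-\gamma_j^-(t_{l+1})$. Summing over $l$ gives
$$
\int_\eta^{1-\eta}e_j\le2\eta^2z_j+\frac{4z_j}{\eta L}\le6\eta^2z_j. \tag{13}
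$$

*Making the profiles exactly equal.* Let $s=1-3\eta$, and define the admissible functions
$$\widetilde F_i(x)=\frac1\eta\int_\eta^{2\eta}F_i(sx+u\mathbf 1)\,du.$$
For good $(i,j)$ and $t\in[0,1]$, put
$$
\kappa_{ij}(t)=\frac s\eta\left[\int_{st+\eta}^{st+2\eta}(\gamma_j^+-g_{ij})+\int_{st+2\eta}^{1-\eta}e_j\right].
$$
This function is $C^1$. We have $0\le\gamma_j^+-g_{ij}\le e_j$, so differentiation gives $\kappa_{ij}'\le0$, and (13) gives $0\le\kappa_{ij}\le6\eta z_j$. Hence
$$
F^\sharp(x)=\sum_i\pi_i\Big[\widetilde F_i(x_{i\cdot})+\sum_{j:(i,j)\text{ good}}\int_0^{x_{ij}}\kappa_{ij}\Big]
$$
is admissible on $[0,1]^{qd}$. The added integrals contribute between $0$ and $36\eta$.

Give coordinate $(i,j)$ the weight $\pi_i/d$. For a good pair,
$$
\frac{\partial_{(i,j)}F^\sharp(t\mathbf 1)}{\pi_i/d}=\frac{ds}\eta\left[\int_{st+\eta}^{st+2\eta}\gamma_j^++\int_{st+2\eta}^{1-\eta}e_j\right],
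$$
which does not depend on $i$. We obtain a template by putting good pairs with the same $j$ into one class, and each bad pair into a class of its own.

*Using the template.* The point whose $i$th row is the indicator of an optimal set of $f_i$ is feasible. By (2), its value is at least $s\sum_i\pi_i\mathrm{OPT}(f_i)$. By Definition 1, some feasible $x$ that is constant on classes satisfies
$$\sum_i\pi_i\widetilde F_i(x_{i\cdot})\ge\alpha^*\sum_i\pi_i\mathrm{OPT}(f_i)-39\eta.$$

Let $x'_j$ be the common value of $x_{ij}$ on good pairs, or $0$ if there are none. By (12), $\widetilde F_i(x')\ge\widetilde F_i(x_{i\cdot})-2\eta$, and $x'$ has average coordinate at most $\rho+\eta^2$. By the definition of $\widetilde F_i$, the point $y=sx'+u\mathbf 1$ has the required properties for some $u\in[\eta,2\eta]$. ∎

**Proof of Lemma 8.** Let $F$ be the entity's multilinear extension and $O$ an optimal set. Put $\Phi(x)=F(\eta\mathbf 1+(1-2\eta)x)$. By (2), $\Phi(\mathbf 1_O)\ge\mathrm{OPT}-2\eta$.

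By (5), any gradient of $\Phi$ can be estimated with expected $\ell_1$ error at most $\eta$ using $O(M^2)$ trials. By (3), along a monotone sequence of points the $\ell_1$ changes of $\nabla\Phi$ sum to at most $4/\eta$. We take $T=\lceil\eta^{-2}\rceil$ steps, each with fresh estimates.

*Setting (B).* Start at $x=0$. In each step add $v/T$ to $x$, where $v$ maximizes the inner product with the estimated gradient over $\{v\in[0,1]^d:\sum_jv_j\le\rho d\}$.

Let $\zeta$ be the $\ell_1$ estimation error plus the $\ell_1$ change of the gradient in that step. By concavity and monotonicity, the step increases $\Phi$ by at least
$$
\frac{\langle\nabla\Phi(x),\mathbf 1_O\rangle-\zeta}T\ge\frac{\Phi(\mathbf 1_O)-\Phi(x)-\zeta}T.
$$
The final point is feasible and satisfies $\mathbb E\Phi(x)\ge(1-1/e)\Phi(\mathbf 1_O)-5\eta$.

*Setting (A).* Start at $x=0$ and $y=\mathbf 1$. In each step, let $\hat a$ and $\hat b$ estimate $a=\nabla\Phi(x)$ and $b=-\nabla\Phi(y)$. Since $x\le y$, we have $a+b\ge0$. Put
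$$v_j=\frac{\hat a_j^+}{\hat a_j^++\hat b_j^+},$$
with $v_j=1/2$ if the denominator vanishes. Add $v/T$ to $x$ and subtract $(\mathbf 1-v)/T$ from $y$. After $T$ steps, $x=y$.

Let $o=(\mathbf 1_O\vee x)\wedge y$ and $\Psi=\Phi(x)+\Phi(y)+2\Phi(o)$. On the box $[x,y]$ we have $-b\le\nabla\Phi\le a$. So, apart from $1/T$ times the $\ell_1$ changes of the two gradients, a step increases $\Psi$ by at least $T^{-1}\sum_jB_j(a_j,b_j)$, where
$$B_j(a,b)=v_ja+(1-v_j)b-2\max\{(1-v_j)a,\ v_jb\}.$$

Put $\zeta_j=|a_j-\hat a_j|+|b_j-\hat b_j|$. If one of the two estimates is positive, then
$$B_j(\hat a_j,\hat b_j)\ge\frac{(\hat a_j^+-\hat b_j^+)^2}{\hat a_j^++\hat b_j^+}\ge0.$$
Otherwise $B_j(\hat a_j,\hat b_j)\ge(\hat a_j+\hat b_j)/2\ge-\zeta_j/2$. Replacing the estimates by the true values changes $B_j$ by at most $3\zeta_j$, so $B_j(a_j,b_j)\ge-4\zeta_j$.

The expected total decrease of $\Psi$ is thus at most $16\eta$. Initially $\Psi\ge2\Phi(\mathbf 1_O)$, and finally $\Psi=4\Phi(x)$. Hence $\mathbb E\Phi(x)\ge\Phi(\mathbf 1_O)/2-4\eta$.

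In both settings, round $\eta\mathbf 1+(1-2\eta)x$ by (6) and take $\eta$ small. ∎

## Appendix B. Proof of Theorem 4

By Theorem 3 it suffices to estimate $\alpha^*$.

### Upper bound

Let $\theta=\rho^{1/3}$. Rounding off the corner of $\min(1,z/\theta^2)$ gives a concave, nondecreasing $C^2$ function $\psi$ with
$$0\le\psi(z)\le\min(1,z/\theta^2),\qquad\int_0^1(1-\psi)\le(1+\theta)\theta^2/2.$$
Define
$$F(x,y,z)=\psi(z)+(1-\psi(z))x+(\theta^{-1}-1)\int_0^y(1-\psi).$$
Take the weights $(\theta^3,\ \theta^2-\theta^3,\ 1-\theta^2)$ and the classes $\{x,y\}$ and $\{z\}$.

The function is admissible. Both normalized diagonal derivatives in the first class equal $(1-\psi(t))/\theta^3$, so (4) holds. Also $V^*\ge F(1,0,0)=1$.

A feasible point with $x=y$ satisfies $x+z/\theta^2\le\theta/(1-\theta^2)$. Therefore
$$V\le\frac\theta{1-\theta^2}+\frac\theta2=(3/2+o(1))\,\theta.$$

### Lower bound

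Take any template, scaled so that $V^*=F(o)=1$ for a feasible point $o$. We may assume $V\le2\rho^{1/3}$. All error terms below are uniform over such templates.

Let $\gamma_c(t)$ be the common value in (4) for class $c$. Let $o_c=\sum_{a\in c}p_ao_a$, so that $\sum_co_c\le\rho$. Put $\delta=\rho^{1/6}$.

*A cheap initial solution.* Let $\tau_c=\sup\{t\in[0,1]:\gamma_c(t)>\delta/\rho\}$, with $\tau_c=0$ if the set is empty. Let $x^0$ equal $\tau_c$ on class $c$. Integrating along the path $t\mapsto x^0\wedge t\mathbf 1$ gives
$$
V_0:=F(x^0)\ge\sum_cp_c\int_0^{\tau_c}\gamma_c\ge\frac\delta\rho\langle p,x^0\rangle. \tag{14}
$$
If $x^0$ were infeasible, scaling it down and using (2) would give $V\ge\delta$, which is false for small $\rho$. Hence $V_0\le V$, and (14) gives
$$\rho':=\rho-\langle p,x^0\rangle=(1-o(1))\rho.$$

Put $A=(V-V_0)/\rho'=O(\rho^{-2/3})$. Every $y$ that is constant on classes satisfies
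$$F(y)\le V+A\langle p,y\rangle. \tag{15}$$
To see this, first note that $F(y)\le F(x^0\vee y)$. If $x^0\vee y$ is feasible, we are done. Otherwise, move from $x^0$ towards $x^0\vee y$. When the added weight is $\rho'$, the gain is at most $V-V_0$. Concavity then bounds the total gain by $A\langle p,y\rangle$.

*Dividing the optimum among classes.* For a set $U$ of classes, let $o_U$ agree with $o$ on $U$ and vanish elsewhere. Starting from $0$, add the class blocks of $o$ in a fixed order, and let $v'_c\ge0$ be the increments of $F$. Then $\sum_cv'_c=1-F(0)\ge1-V$. Diminishing returns give $\sum_{c\in U}v'_c\le F(o_U)$.

Set $v_c=\min(v'_c,Ap_c)$. Apply (15) to the indicator of the classes with $v'_c>Ap_c$. This shows that the truncation loses at most $V$ in total, so
$$1-2V\le\sum_cv_c\le1.$$
Let $I_c=o_c\int_0^{\tau_c}\gamma_c$. The Cauchy–Schwarz inequality and (14) give
$$\sum_c\sqrt{v_cI_c}\le\sqrt{A\rho V_0}. \tag{16}$$

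*Contributions cannot fade too quickly.* Put $h(t)=F(t\mathbf 1)$ and $H(T)=\int_0^Th$. The function $w(t)=F(t\mathbf 1+(1-t)o_U)$ is concave, with $w(0)\ge\sum_{c\in U}v_c$ and $w(T)\ge h(T)$. It also satisfies
$$w(t)\le h(t)+\sum_{c\in U}o_c\gamma_c(t).$$
Integrate over $[0,T]$, using $\gamma_c\le\delta/\rho$ beyond $\tau_c$:
$$
\frac T2\Big(\sum_{c\in U}v_c+h(T)\Big)\le H(T)+\delta T+\sum_{c\in U}I_c.
$$
Discard the classes with $v_c=0$, and let $s_c=2I_c/v_c$. Choosing $U=\{c:s_c<T\}$ gives
$$\sum_cv_c(T-s_c)^+\le2H(T)-Th(T)+2\delta T.$$

Multiply by $2/T^3$ and integrate from $T_0=\rho^{3/4}$ to $1$. On the right, the integrand is $-(2H/T^2)'+4\delta/T^2$. Since $h(t)\le V+At$ by (15), its integral is at most $A+(2V+4\delta)/T_0$.

On the left, for every $s\ge0$,
$$\int_{T_0}^1\frac{2(T-s)^+}{T^3}\,dT\ge\frac1{s+T_0}-2,$$
as one sees by replacing $s$ with $s+T_0$ in the integrand. Therefore
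$$\sum_c\frac{v_c}{s_c+T_0}\le A+o(\rho^{-2/3}). \tag{17}$$

*Conclusion.* Hölder's inequality, (16) and (17) give
$$
\begin{aligned}
(1-2V)^3&\le\Big(\sum_c\frac{v_c}{s_c+T_0}\Big)\Big(\sum_cv_c\sqrt{s_c+T_0}\Big)^2\\
&\le\big(A+o(\rho^{-2/3})\big)\big(\sqrt{2A\rho V_0}+\rho^{3/8}\big)^2\\
&=2A^2\rho V_0+o(1).
\end{aligned}
$$
Since $(V-V_0)^2V_0\le4V^3/27$, the last expression is at most $8V^3/(27\rho)+o(1)$. Hence $V\ge(3/2-o(1))\rho^{1/3}$. ∎
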